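# Empirical Coordination with Channel Feedback: Lower Bounds on the Remaining Auxiliary Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** With channel feedback and a causal encoder, Le Treust's characterization of empirical coordination keeps one auxiliary random variable, with at most $|\mathcal U||\mathcal X||\mathcal Y||\mathcal V|+2$ values. We show that this bound can hardly be improved. Let $|\mathcal X|,|\mathcal Y|,|\mathcal V|\ge2$ and $L=|\mathcal X||\mathcal Y|(|\mathcal V|-1)+|\mathcal X|-1$. Then $|\mathcal U|L+1$ values always suffice. For almost every channel, including each binary symmetric channel with crossover probability in $(0,1/2)$, there are a source and an open set of achievable targets that need more than $(|\mathcal U|-m)L$ values, provided that $|\mathcal U|>m=4+\lceil\log_{|\mathcal X|}(|\mathcal Y|(|\mathcal V|-1)+1)\rceil$. Every sufficiently accurate code for these targets uses that many distinct symbol-wise encoding maps. If a small total variation error $\delta$ is allowed, the number of maps needed is $\Theta(|\mathcal X||\mathcal V|/\delta^2)$, in the worst case over sources and channels.

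## I. Introduction

Channel feedback simplifies the single-letter description of empirical coordination [2] over a noisy channel. Without feedback, the characterizations of Cuff and Schieler [3] use one auxiliary random variable for strictly causal encoding and two for causal encoding. Le Treust [1] showed that feedback removes one in each case. The variable $W$ that remains in the causal case selects a Shannon strategy [4], that is, a map from the current source symbol to the channel input. Its alphabet therefore sets both the size of the optimization problem and the number of maps the encoder implements.

The bound on $|\mathcal W|$ in [1] is the product of all four alphabet sizes, plus two. Similar bounds, obtained from the support lemma, appear in later work on coordination [5], [6]. Upper bounds on the number of strategies are also known for feedback capacity [7]. Lower bounds are scarce. The closest result we know is by Benger, Asoodeh and Chen [8], who prove that the cardinality bound for the information bottleneck is tight by exhibiting a linear piece of the optimal curve; see also [9]. For functional representations without an information constraint, generic distributions are known to need many values [10]. We know of no earlier lower bound for the auxiliary variable of [1].

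In this article, we determine, for almost every channel, the exact number of auxiliary values that each additional source letter costs. The factor $|\mathcal V|$ in the bound of [1] can essentially be lowered to $|\mathcal V|-1$, and no factor can be removed. The lower bound also applies to codes, so it does not depend on how the information constraint is written. We then show that the factors $|\mathcal U|$ and $|\mathcal Y|$ disappear under approximation, while the other two remain in the number of strategies.

Sec. II gives the model and Sec. III the two theorems. Sec. IV compares them with related problems, Sec. V treats an example, and Sec. VI concludes. Complete proofs are in Appendices A, B and C.

## II. System model

The source is i.i.d. with a full-support law $P$ on $\mathcal U$. The channel $T(y|x)$ is memoryless, with rows $T_x$ and smallest entry $T_{\min}$. The decoder's output alphabet is $\mathcal V$. We write
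$$a=|\mathcal U|,\quad b=|\mathcal X|,\quad c=|\mathcal Y|,\quad d=|\mathcal V|,\qquad K=c(d-1),\quad L=b-1+bK,$$
and assume $b,c,d\ge2$. Logarithms are natural unless a base is shown.

A *target* is a law $Q=P(u)Q(x|u)T(y|x)Q(v|u,x,y)$. Its conditional laws $Q(x,y,v|u)$ lie in a polytope $\Omega$ that depends only on $T$ and $d$. The dimension of $\Omega$ is at most $L$, with equality when $T_{\min}>0$. The targets thus form a polytope of dimension at most $aL$, and open sets of targets are taken relative to it.

**Definition II.1.** A code of length $n$ consists of maps $X_i=f_i(U^i,Y^{i-1})$ and a decoder that computes $V^n$ from $Y^n$. It is *$\varepsilon$-accurate* for $Q$ if, with probability at least $1-\varepsilon$, the empirical law of $(U^n,X^n,Y^n,V^n)$ is within $\varepsilon$ of $Q$ in total variation. A target is *achievable* if, for every $\varepsilon>0$, such codes exist for all large $n$.

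A *strategy* is a map $s:\mathcal U\to\mathcal X$. The code *uses* $s$ if, for some $i$, the map $u\mapsto f_i((U^{i-1},u),Y^{i-1})$ equals $s$ with positive probability.

**Definition II.2.** A *representation* of $Q$ is a law
$$P(u)\,Q(w)\,Q(x|u,w)\,T(y|x)\,Q(v|u,y,w)$$
with marginal $Q$. Its *value* is $I(W;Y)-I(U;V|W,Y)$. Let $\Gamma_k(Q)$ be the largest value with $|\mathcal W|\le k$, or $-\infty$ if there is no such representation. Put $\Gamma=\sup_k\Gamma_k$.

In a *strategy representation*, $W$ is a random strategy $S$ and $X=S(U)$. Its *size* is the number of strategies with positive probability.

Theorem III.2 of [1] states that a target is achievable if $\Gamma>0$ and is not achievable if $\Gamma<0$, and that $abcd+2$ values of $W$ suffice.

We call $T$ *generic* if, in each column, the entries are positive and pairwise distinct. Almost every channel is generic.

## III. Characterization of the required alphabet size

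The first theorem concerns exact coordination.

**Theorem III.1 (Exact coordination).**

1) For every source, channel and target, $\Gamma$ is attained by a strategy representation of size at most $\min\{b^a,\ aL+1\}$.

2) Let $T$ be generic, let $m=4+\lceil\log_b(K+1)\rceil$, and let $a>m$. Put
$$N=(a-m)L+2K+1.$$
There are a source on $a$ letters and a nonempty open set of full-support targets on which
$$\Gamma_{N-1}(Q)<0<\Gamma(Q).$$

3) For each target in this set there is an $\varepsilon>0$ such that every $\varepsilon$-accurate code, of any length, uses at least $N$ strategies.

Parts 1) and 3) are proved in Appendix A, and part 2) in Appendix B.

Let $k^\star$ be the smallest bound on $|\mathcal W|$ under which the theorem of [1] holds for all sources and targets, for given $T$, $a$ and $d$. The targets of part 2) are achievable, yet the theorem with $|\mathcal W|<N$ would declare them not achievable. Hence, for generic $T$ and $a>m$,
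$$(a-m)L+2K+1\ \le\ k^\star\ \le\ aL+1. \tag{1}$$
In particular $k^\star/a\to L$ for every fixed generic channel. If $d\to\infty$ and $a/\log(cd)\to\infty$, then $k^\star/(abcd)\to1$, uniformly over generic channels. In that regime the bound of [1] is tight, including its leading constant.

The second theorem allows the target to move slightly.

**Theorem III.2 (Approximate coordination).**

1) Let $0<\delta\le1$. For every source, channel and target $Q$, some target within total variation $\delta$ of $Q$ has a strategy representation of value $\Gamma(Q)$ and size at most $2bd/\delta^2$.

2) Let $0<\delta\le1/2000$. For all $b,d\ge2$, there are alphabets $\mathcal U,\mathcal Y$, a source, a generic channel and an achievable target $Q$ with the following property. Every strategy representation of nonnegative value, of any target within $\delta$ of $Q$, has size at least $10^{-6}\,bd/\delta^2$. Every $(\delta/2)$-accurate code for $Q$ uses at least that many strategies.

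The proof is in Appendix C. Part 2) counts strategies and uses a channel of small capacity. Unlike Theorem III.1, it makes no claim about representations in which the encoder randomizes given $(U,W)$.

## IV. The information constraint forces the large alphabet

The lower bound (1) does not follow from counting parameters, since each value of $W$ carries its own kernel $Q(v|u,y,w)$. Three related problems need far fewer strategies.

- **No information constraint.** Every target has a strategy representation of size at most $a(b-1)+1$. Draw one uniform number in $[0,1]$, let $S(u)$ be the corresponding quantile of $Q(x|u)$, and draw $V$ from $Q(v|u,S(u),y)$. The further factor of order $cd$ in (1) is therefore due to the information constraint.
- **One objective function.** To maximize an expected utility over representations of nonnegative value, $b+1$ strategies suffice. Indeed, reweight an optimal strategy representation while keeping its input law and its cost (2) below. This is a linear program with $b+1$ equality constraints.
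- **Strictly causal encoding.** Only the $b$ constant strategies can occur.

The construction for Theorem III.1 has two scales. First, $m$ *core* letters carry almost all the probability and fix $2K+1$ output laws. Then each remaining *rare* letter is made indifferent between inputs, at these output laws, in $L$ linearly independent ways. Optimality fixes the decoder's kernels in the limit, so only the weights of the strategies remain free. A dimension count, as in [10], then applies.

## V. Example: binary symmetric channel

A binary symmetric channel with crossover probability in $(0,1/2)$ is generic. For each such channel, (1) gives the following bounds. The second row has the output alphabet used in the example of [1].

| $d$ | Bound of [1] | Sufficient | Necessary |
|---|---|---|---|
| 2 | $8a+2$ | $5a+1$ | $5a-25$, for $a\ge7$ |
| 8 | $32a+2$ | $29a+1$ | $29a-203$, for $a\ge9$ |

With binary $X,Y,V$, the value of $k^\star$ is thus known to within $26$ for every $a\ge7$. By comparison, three strategies optimize any single utility.

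## VI. Conclusion

For generic channels, the auxiliary variable that remains under feedback needs $L$ values per source letter, up to an additive term independent of the source alphabet. We have not closed that additive gap, which is $mL-2K$. Our sources have rare letters, and we give no explicit bound on the accuracy in part 3) of Theorem III.1. Theorem III.2 shows that this accuracy must tend to zero as $a$ grows with $b$, $c$ and $d$ fixed.

## Appendix

### A. Proof of parts 1) and 3) of Theorem III.1

In any representation,
$$I(U,X;Y|W)=I(X;Y)-I(W;Y),\qquad I(U,X;V|W,Y)=I(U;V|W,Y).$$
Hence the value equals $I(X;Y)-C$, where
$$C=I(U,X;Y,V|W) \tag{2}$$
is the *cost*. The term $I(X;Y)$ depends only on the target. The next lemma is a form of functional representation [4], [11].

**Lemma 1.** Every representation can be replaced by a strategy representation of the same target, of no greater cost. If $X$ is a function of $(U,W)$, its size is at most $|\mathcal W|$. If $X$ is not such a function and the rows of $T$ are distinct, the cost decreases strictly.

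*Proof.* Given $W=w$, draw the coordinates $S(u)\sim Q(\cdot|u,w)$ independently of each other and of $U$. Put $X=S(U)$ and generate $Y,V$ as before. The pair $(Y,V)$ is independent of $S$ given $(U,X,W)$, and $U$ is independent of $(W,S)$. Therefore
$$C=I(U,S;Y,V|W)\ \ge\ I(S;Y|W)+I(U;Y,V|S).$$
The last term is the cost of the representation with auxiliary variable $S$. If $X$ is a function of $(U,W)$, then $S$ is a function of $W$. Otherwise, for some $w$, two strategies of positive probability differ at exactly one letter. Their output laws differ when the rows of $T$ are distinct, so $I(S;Y|W)>0$. ∎

*Part 1).* By Lemma 1 and compactness, an optimal strategy representation exists. Keep its conditional laws given $S=s$ and vary the weights of the strategies. The cost is linear in the weights. Reproducing the target imposes linear equations of rank at most $aL+1$. An optimal vertex therefore has at most $aL+1$ nonzero weights. There are also only $b^a$ strategies. ∎

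We record two further properties. Each $\Gamma_k$ is upper semicontinuous, by compactness. The function $\Gamma$ is finite and concave, because time-sharing makes the minimal cost convex and $I(X;Y)$ is concave in the input law.

*Part 3).* We use the auxiliary variable of the converse in [1]. Given a code, let $\tau$ be uniform on $\{1,\dots,n\}$ and put $W=(\tau,U^{\tau-1},Y^{\tau-1})$. This gives a representation of the law $\bar Q$ of $(U_\tau,X_\tau,Y_\tau,V_\tau)$. Its cost satisfies
$$nC=\sum_i I(U_i;Y_i,V_i|U^{i-1},Y^{i-1})\le\sum_iI(U_i;Y^n|U^{i-1})=I(U^n;Y^n)\le nI(X_\tau;Y_\tau).$$
If the code is $\varepsilon$-accurate, then $\bar Q$ is within $2\varepsilon$ of $Q$. The proof of Lemma 1 now gives the following fact.

> **(F)** An $\varepsilon$-accurate code that uses $k$ strategies yields a strategy representation, of size at most $k$ and of nonnegative value, of a target within $2\varepsilon$ of $Q$.

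By part 2), $\Gamma_{N-1}<0$ in a neighborhood of $Q$. Part 3) follows. ∎

### B. Proof of part 2) of Theorem III.1

Write $\mathcal X=\{0,\dots,b-1\}$, $\mathcal V=\{0,\dots,d-1\}$ and $E=\mathcal Y\times(\mathcal V\setminus\{0\})$, so that $|E|=K$.

We use the variational inequality that underlies rate-distortion duality [12]. For weights $g(x,y,v)\ge0$ and a law $r$ on $\mathcal Y\times\mathcal V$, put
$$\psi^g_x(r)=\sum_yT(y|x)\log\frac{\sum_v g(x,y,v)\,r(y,v)}{T(y|x)}.$$
Let $\kappa(v|y)$ be a kernel that vanishes wherever $g(x,\cdot,\cdot)$ does, with $D(T_x\kappa\|r)<\infty$. Then
$$D(T_x\kappa\,\|\,r)\ \ge\ \mathbb E_{T_x\kappa}[\log g(x,Y,V)]-\psi_x^g(r). \tag{3}$$
The difference between the two sides is the conditional divergence of $\kappa$ from the *tilted kernel*, which is proportional in $v$ to $g(x,y,v)r(y,v)$. Equality holds only for that kernel.

#### Step 1. The core letters

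Let $\eta>0$ be small. Implied constants depend only on $T$ and $d$. The core alphabet $\mathcal U_0$ has $m$ letters, with the following law $P_0$:

- two *flags* $f_+,f_-$, each of probability $\eta^2$;
- $m-4$ *address letters*, each of probability $\eta^3$;
- two *anchors* $u_1,u_2$, each of probability $p=(1-2\eta^2-(m-4)\eta^3)/2$.

For $s\in\mathcal X^{\mathcal U_0}$, let $t_s=\sum_uP_0(u)T_{s(u)}$ be its output law. Let $s_0$ send $1$ on $f_-$ and $0$ on every other letter. To *flip* a flag is to exchange the inputs $0$ and $1$ on it. Flipping $f_\pm$ adds $\pm\eta^2(T_1-T_0)$ to the output law.

Let $x_y$ be the unique minimizer of $T(y|\cdot)$, and put
$$\xi(x)=\sum_yT(y|x)\Big(\frac{T(y|1)}{T(y|0)}-1\Big).$$
Since $\xi(0)=0<\xi(1)$, for each $y$ we can choose a sign $\sigma_y$ such that
$$x_y\ \text{does not minimize}\ \sigma_y\xi. \tag{4}$$

Assign distinct nonzero words of $\mathcal X^{m-4}$ to the elements of $E$. This is possible because $b^{m-4}\ge K+1$. For $e=(y,v)\in E$, define two strategies:

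- $s_{e'}$ is $s_0$ with the word of $e$ written on the address letters;
- $s_e$ is $s_{e'}$ with the flag $f_{\sigma_y}$ flipped.

Let $\mathcal J=\{0\}\cup\{e,e':e\in E\}$, so that $|\mathcal J|=2K+1$, and write $t_j=t_{s_j}$. Define laws $r_j$ on $\mathcal Y\times\mathcal V$, with $Y\sim t_j$, as follows:

- under $r_0$, $V=0$;
- under $r_e$, $V=v$ when $Y=y$, and $V=0$ otherwise;
- under $r_{e'}$, $V$ is uniform on $\{0,v\}$ when $Y=y$, and $V=0$ otherwise.

**Lemma 2.** For small $\eta$, there are weights $g_u$, $u\in\mathcal U_0$, such that
$$F_s(r):=\sum_uP_0(u)\,\psi^{g_u}_{s(u)}(r)\le0$$
for all $s$ and $r$, with equality exactly at the pairs $(s_j,r_j)$, $j\in\mathcal J$.

Let $R_j$ be the law of $(U,X,Y,V)$ given by $P_0$, $s_j$, $T$ and the kernels tilted by $g_u$ and $r_j$. The $R_j$ are linearly independent, and $R_j$ has $(Y,V)$-marginal $r_j$. Under $R_{e'}$ we have $I(U;V|Y)>0$.

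*Proof.* Put $A=4m/T_{\min}$ and
$$w(s)=\sum_{u:\,s(u)\ne s_0(u)}P_0(u)^2,\qquad \Delta(s)=A\,w(s)-D(t_s\|t_0).$$
Bounding divergence by $\chi^2$ and applying Cauchy–Schwarz gives
$$D(t_s\|t_0)\le\|t_s-t_0\|_2^2/T_{\min}\le2m\,w(s)/T_{\min}.$$
So $Aw(s)/2\le\Delta(s)\le Aw(s)$. In particular, $\Delta(s)>0$ for $s\ne s_0$, while $\Delta(s_{e'})=\Theta(\eta^6)$ and $\Delta(s_e)=\Theta(\eta^4)$.

Define
$$g_u(x,y,v)=h_u(x,y,v)\exp\big(D(T_x\|t_0)-A\,P_0(u)\mathbf 1\{x\ne s_0(u)\}\big),$$
where $h_u(x,y,0)=1$. For $e=(y,v)\in E$, set $h_u(x,y,v)=0$ unless $x\in\{s_e(u),s_{e'}(u)\}$. The remaining entries are as follows.

- On the anchors, $h_{u_1}=\frac{1+z}{1-z}$ and $h_{u_2}=\frac{1-z}{1+z}$, where $z\in(0,1)$ solves $-p\,T(y|0)\log(1-z^2)=\Delta(s_{e'})$. Thus $z=\Theta(\eta^3)$.
- On the flag $f_{\sigma_y}$, at its flipped input $x$, the entry is $\exp\big(\Delta(s_e)/(\eta^2T(y|x))\big)$. It exceeds $1$ by $\Theta(\eta^2)$.
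- All others equal $1$.

Write $r(y,v)=t(y)\rho_y(v)$. Substitution gives
$$F_s(r)=-\Delta(s)-D(t_s\|t)+\sum_yG_{s,y}(\rho_y), \tag{5}$$
where
$$G_{s,y}(\rho)=\sum_uP_0(u)\,T(y|s(u))\log\sum_vh_u(s(u),y,v)\rho(v).$$

Say that $s$ *excludes* $e=(y,v)$ if $h_u(s(u),y,v)=0$ for some $u$. The strategies $s_e$ and $s_{e'}$ differ at one letter, so they are the only two that do not exclude $e$. They exclude every other element of $E$.

We claim that a maximizer of $G_{s,y}$ gives no mass to excluded symbols. Given $\rho$, move all such mass to $0$ and call the result $\tilde\rho$. Put $Z_u=\sum_vh_u(s(u),y,v)\tilde\rho(v)$. Then $Z_u=1+O(\eta^2)$ for all $u$, and $Z_u=1+O(\eta^3)$ on the anchors. By concavity of the logarithm,
$$G_{s,y}(\rho)-G_{s,y}(\tilde\rho)\le\sum_{v\text{ excluded}}\rho(v)\sum_uP_0(u)\,T(y|s(u))\,\frac{h_u(s(u),y,v)-1}{Z_u}.$$
Consider the inner sum. Address letters contribute at most $0$, and flags at most $O(\eta^4)$. There are two cases.

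- If $s$ is nonzero on an anchor, that anchor contributes at most $-pT_{\min}/2$, and the other at most $O(\eta^3)$.
- Otherwise the terms $\pm2z$ of the two anchors cancel, leaving $O(\eta^6)$. Some other letter has $h_u=0$ and contributes at most $-\eta^3T_{\min}/2$.

In both cases the inner sum is negative for small $\eta$, which proves the claim.

If $s$ is none of the $s_e,s_{e'}$, every $G_{s,y}$ therefore has maximum $0$, attained only at $\rho(0)=1$. By (5), $\max F_s=-\Delta(s)$, which vanishes only for $s_0$.

For $s=s_{e'}$ or $s=s_e$, with $e=(y,v)$, only $\rho_y(v)$ remains free, and $G_{s,y}$ is strictly concave in it.

- For $s_{e'}$, the derivative at $\rho_y(v)=1/2$ is $pT(y|0)(2z-2z)=0$. The value there is $-pT(y|0)\log(1-z^2)=\Delta(s_{e'})$.
- For $s_e$, consider $\rho_y(v)=1$. The anchors contribute $O(\eta^6)$ to the derivative, and the flipped flag contributes a positive term of order $\eta^4$. So the maximum is at $1$. Since $h_{u_1}h_{u_2}=1$, its value is $\Delta(s_e)$.

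Together with (5), this proves the assertion about $F_s$.

Under $R_0$ and $R_e$, the output $V$ is the function of $Y$ specified by $r_0$ and $r_e$. Under $R_{e'}$, given $Y=y$, the probability of $V=v$ is $(1\pm z)/2$ on the two anchors and $1/2$ elsewhere. This gives the stated marginals and $I(U;V|Y)>0$.

Finally, only $R_e$ and $R_{e'}$ give mass to $(Y,V)=e$. Of these, only $R_e$ gives mass to the flipped input of the flag. So a vanishing linear combination has zero coefficients on each $R_e$, then on each $R_{e'}$, and then on $R_0$. ∎

#### Step 2. The rare letters

For positive weights $g$, let $B_j$ be the set of inputs $x$ that maximize $\psi_x^g(r_j)$. Let $\gamma_{j,x}\in\Omega$ be the law of $(X,Y,V)$ with $X=x$ and with the kernel tilted by $g$ and $r_j$.

**Lemma 3.** For small $\eta$, there are positive weights $g$ such that the differences $\gamma_{j,x}-\gamma_{j,\bar x}$, for $j\in\mathcal J$ and $x,\bar x\in B_j$, span the $L$-dimensional direction space of $\Omega$.

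*Proof.* Put $A_j(x)=\sum_yT(y|x)\log\big(t_j(y)/t_0(y)\big)$. For $e=(y,v)$,
$$A_e(x)=\sigma_y\eta^2\xi(x)+O(\eta^3),\qquad A_{e'}(x)=O(\eta^3).$$
With numbers $\beta_e$ chosen below, define
$$g(x,y,0)=\exp D(T_x\|t_0),\qquad g(x,y,v)=g(x,y,0)\exp\frac{\beta_e-A_e(x)}{T(y|x)}.$$
Then $\psi^g_x(r_0)=0$ and $\psi^g_x(r_e)=\beta_e$ for every $x$. Hence $B_0=B_e=\mathcal X$.

Next, $\psi^g_x(r_{e'})=\phi_x(\beta_e)$, where
$$\phi_x(\beta)=A_{e'}(x)+T(y|x)\log\Big(\tfrac12+\tfrac12\exp\frac{\beta-A_e(x)}{T(y|x)}\Big).$$
The derivative $\theta_x=\phi_x'(\beta)\in(0,1)$ is the tilted probability of $v$ given $y$. Also $\phi_x''=\theta_x(1-\theta_x)/T(y|x)$.

At $\beta=0$ we have $\phi_x(0)=-\sigma_y\eta^2\xi(x)/2+O(\eta^3)$. By (4), $x_y$ is not a maximizer there.

At $\beta=1$, as $\eta\to0$, the number $\phi_x(1)$ tends to $\tau\log\big(\frac12+\frac12\exp(1/\tau)\big)$ with $\tau=T(y|x)$. By the power mean inequality, this is strictly decreasing in $\tau$. So $x_y$ is the unique maximizer at $\beta=1$.

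Let $\beta_e$ be the least $\beta\ge0$ such that $x_y$ is a maximizer throughout $[\beta,1]$. Then $\beta_e>0$. Some $\bar x\ne x_y$ satisfies $\phi_{\bar x}>\phi_{x_y}$ at points converging to $\beta_e$. By continuity, both $x_y$ and $\bar x$ lie in $B_{e'}$.

Moreover, $\theta_{\bar x}\ne\theta_{x_y}$ at $\beta_e$. Otherwise $\phi_{x_y}$ would have the same value and slope as $\phi_{\bar x}$, and a strictly larger second derivative. It would then dominate $\phi_{\bar x}$ near $\beta_e$, a contradiction.

Put $\nu_{x,e}=\gamma_{e,x}-\gamma_{0,x}$. The $b+bK$ vectors $\gamma_{0,x}$ and $\nu_{x,e}$ are linearly independent, and $\gamma_{e',x}=\gamma_{0,x}+\theta_x\nu_{x,e}$. The span in the lemma thus contains

- all $\gamma_{0,x}-\gamma_{0,\tilde x}$;
- all $\nu_{x,e}-\nu_{\tilde x,e}$;
- for each $e$, the vector $\theta_{x_y}\nu_{x_y,e}-\theta_{\bar x}\nu_{\bar x,e}$.

Since $\theta_{x_y}\ne\theta_{\bar x}$, it contains every $\nu_{x,e}$. Its dimension is therefore $b-1+bK=L$. ∎

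#### Step 3. A segment of targets

Fix $\eta$ for which both lemmas hold. Add a set $\mathcal U_1$ of $\ell=a-m$ rare letters. The source $P_\zeta$ equals $(1-\zeta)P_0$ on $\mathcal U_0$ and gives probability $\zeta/\ell$ to each rare letter. We specify targets by their conditional laws $\mu=(\mu_u)\in\Omega^{\mathcal U}$, which do not depend on $\zeta$.

Call $s\in\mathcal X^{\mathcal U}$ *admissible of class $j$* if it equals $s_j$ on $\mathcal U_0$ and takes values in $B_j$ on $\mathcal U_1$. Its *atom* $\mu^s\in\Omega^{\mathcal U}$ equals $R_j(\cdot|u)$ on core letters and $\gamma_{j,s(u)}$ on rare letters.

For a law $\pi$ on admissible strategies, put $\mu(\pi)=\sum_s\pi_s\mu^s$, and let $q(\pi)$ be the law of the class. Since the $R_j$ are linearly independent, $\mu(\pi)$ determines $q(\pi)$. Let $\mathcal Z$ be the compact set of all convex combinations of at most $N-1$ atoms.

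*For every strictly positive $q$, there is a $\pi$ with $q(\pi)=q$ and $\mu(\pi)\notin\mathcal Z$.*

Suppose not. The convex set $\{\mu(\pi):q(\pi)=q\}$ is then covered by finitely many linear spaces, each spanned by at most $N-1$ atoms. So it lies in one of them, say $H$. By Lemma 3, applied to each rare letter, $H$ contains an $\ell L$-dimensional subspace that vanishes on the core letters. Since $q$ is strictly positive and the $R_j$ are independent, the atoms spanning $H$ include every class. The projection of $H$ on the core coordinates thus has dimension $2K+1$. Hence $\dim H\ge\ell L+2K+1=N$, a contradiction.

Let $\Gamma^0(q)$ be the value of the representation on the core alphabet in which $W=j$ has probability $q_j$ and conditional law $R_j$. It equals $H(Y)$ minus a linear function of $q$, so it is continuous and concave. It takes both signs:

- it is negative at the point mass on $e'$, by Lemma 2;
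- it is positive at the uniform law on $\{0,e\}$, because $t_0\ne t_e$ and $V$ is a function of $(W,Y)$.

So there is a line along which $\Gamma^0$ changes sign strictly at a strictly positive $q^\circ$. Choose $\pi^0$ with $q(\pi^0)=q^\circ$ and $\mu(\pi^0)\notin\mathcal Z$. Move the class weights slightly along this line, keeping the laws within each class fixed. This gives a segment
$$\Sigma=\{\mu(\pi^\lambda):-1\le\lambda\le1\},\qquad \Sigma\cap\mathcal Z=\emptyset,$$
on which $\Gamma^0(q(\pi^\lambda))$ has the sign of $\lambda$.

#### Step 4. The limit $\zeta\to0$

A *configuration* assigns to every $s\in\mathcal X^{\mathcal U}$ a probability $\omega_s$, kernels $\kappa_{s,u}(v|y)$, and an arbitrary law $r_s$ on $\mathcal Y\times\mathcal V$. Define
$$C_0=\sum_s\omega_s\sum_{u\in\mathcal U_0}P_0(u)D(T_{s(u)}\kappa_{s,u}\|r_s),\qquad C_1=\sum_s\omega_s\sum_{u\in\mathcal U_1}\frac1\ell D(T_{s(u)}\kappa_{s,u}\|r_s),$$
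with $0\cdot\infty=0$. Both functions are nonnegative and lower semicontinuous on the compact set of configurations. The cost of the strategy representation $(\omega,\kappa)$ under $P_\zeta$ is the minimum of $(1-\zeta)C_0+\zeta C_1$ over the laws $r_s$.

For $\mu=\mu(\pi)$ and $q=q(\pi)$, put
$$\Lambda_0=\sum_{u\in\mathcal U_0}P_0(u)\,\mathbb E_{\mu_u}[\log g_u],\qquad \Lambda_1=\frac1\ell\sum_{u\in\mathcal U_1}\mathbb E_{\mu_u}[\log g]-\sum_jq_j\max_x\psi^g_x(r_j).$$
These are finite and linear in $\pi$, since $\mu_u$ vanishes wherever $g_u$ does. Configurations that reproduce $\mu$ have three properties.

(i) By (3) and Lemma 2, $C_0\ge\Lambda_0$. Equality forces each $s$ with $\omega_s>0$ to restrict to some $s_j$, with $r_s=r_j$ and with tilted kernels on $\mathcal U_0$. The total weight of each $j$ is then $q_j$, by linear independence.

(ii) If $C_0=\Lambda_0$, then (3) gives $C_1\ge\Lambda_1$. Equality forces each $s$ with $\omega_s>0$ to be admissible, with conditional laws $\mu^s$.

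(iii) The configuration given by $\pi$, the tilted kernels and the laws $r_j$ attains both equalities.

By (iii), an optimal configuration under $P_\zeta$ satisfies
$$(1-\zeta)C_0+\zeta C_1\le(1-\zeta)\Lambda_0+\zeta\Lambda_1.$$
Using $C_0\ge\Lambda_0$ and $C_1\ge0$, we obtain
$$C_1\le\Lambda_1,\qquad \Lambda_0\le C_0\le\Lambda_0+\frac{\zeta}{1-\zeta}\Lambda_1. \tag{6}$$
The minimal cost therefore tends to $\Lambda_0$. This is the cost of the core representation, because $r_j$ is the output law of $R_j$. Consequently $\Gamma\to\Gamma^0(q)$ as $\zeta\to0$.

*For small $\zeta$, no point of $\Sigma$ has an optimal strategy representation of size at most $N-1$.*

Otherwise, take such representations along a sequence $\zeta\to0$, and pass to a convergent subsequence of targets and optimal configurations. The limit configuration reproduces some $\mu\in\Sigma$ and has at most $N-1$ positive weights. By (6) and lower semicontinuity, it satisfies $C_0\le\Lambda_0$ and $C_1\le\Lambda_1$. Then (i) and (ii) give $\mu\in\mathcal Z$, a contradiction.

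#### Step 5. An open set of targets

Fix $\zeta$ so small that the last assertion holds, and that $\Gamma$ is negative at $\lambda=-1/2$ and positive at $\lambda=1/2$. Being concave, $\Gamma$ is continuous between these points. So it vanishes at some target $Q^\circ$ of $\Sigma$.

If $\Gamma_{N-1}(Q^\circ)=0$, Lemma 1 would give an optimal strategy representation of size at most $N-1$, since the rows of $T$ are distinct. Hence $\Gamma_{N-1}(Q^\circ)<0$. By upper semicontinuity, $\Gamma_{N-1}<0$ in a neighborhood of $Q^\circ$.

Mix the target at $\lambda=1/2$ with a small amount of a full-support target. By concavity, this gives a full-support $Q^+$ with $\Gamma(Q^+)>0$. All points strictly between $Q^\circ$ and $Q^+$ have full support and $\Gamma>0$. Those close to $Q^\circ$ also have $\Gamma_{N-1}<0$. The full-support targets form the relative interior of the polytope of targets, where $\Gamma$ is continuous. Both inequalities therefore hold on a nonempty open set. ∎

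### C. Proof of Theorem III.2

*Part 1).* Independent sampling of strategies, as in Newman's reduction of shared randomness [13], need not preserve the value. We instead round under linear constraints, following the idea of Bansal [14].

Take an optimal strategy representation $Q=\sum_sq_sQ_s$, with all $q_s>0$. On the support of $Q$, use the norm $\|f\|^2=\sum f^2/Q$. Since $Q_s(u,x,y,v)\le P(u)T(y|x)$,
$$\sum_sq_s\|Q_s\|^2\le\sum_{u,x,y,v}P(u)T(y|x)=bd.$$

Let $k=\lceil bd/(2\delta^2)\rceil$. Consider weights $\omega_s=\lfloor kq_s\rfloor+\alpha_s$ with $\alpha_s\in[0,1]$, starting from $\omega_s=kq_s$. We preserve $b+1$ linear quantities: the $b$ input masses $\sum_s\omega_sQ_s(x)$, and the cost $\sum_s\omega_sI(U;Y,V|S=s)$. The potential
$$\Phi=\Big\|\sum_s(\omega_s-kq_s)Q_s\Big\|^2+2\sum_s\alpha_s(1-\alpha_s)\|Q_s\|^2$$
is initially at most $2kbd$.

Suppose that $n_f\ge2(b+1)$ weights are not integers. The Gram matrix of the corresponding unit vectors $Q_s/\|Q_s\|$ has trace $n_f$. The changes of these weights that preserve the $b+1$ quantities form a space of dimension at least $n_f/2$. In the coordinates $\dot\omega_s\|Q_s\|$, the restriction of the Gram form to this space has an eigenvalue at most $2$. So some nonzero permitted change satisfies
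$$\Big\|\sum_s\dot\omega_sQ_s\Big\|^2\le2\sum_s\dot\omega_s^2\|Q_s\|^2.$$
Along this line $\Phi$ is concave. We can therefore move until one more weight is an integer, without increasing $\Phi$.

At the end, at most $2b+1$ weights are not integers, and the weights sum to $k$. Hence at most $k+2b+1\le2bd/\delta^2$ of them are nonzero. The target $Q'=\sum_s(\omega_s/k)Q_s$ has the same input law, and its representation has the same cost and value. By Cauchy–Schwarz,
$$\|Q'-Q\|_{\rm tv}\le\tfrac12\|Q'-Q\|\le\tfrac12\sqrt{2bd/k}\le\delta.\qquad∎$$

*Part 2).* Put $t=\lfloor(172\delta)^{-2}\rfloor\ge100$ and $M=tbd$. Then $M/4\ge10^{-6}bd/\delta^2$.

Let $U$ be uniform on the words of $\mathcal X^M$ in which every symbol occurs $M/b$ times, and let $\mathcal Y=\mathcal V^M$. For any channel, define a target by drawing $W$ uniformly from $\{1,\dots,M\}$ and putting $X=U_W$ and $V=Y_W$. It is achieved by cycling through the values of $W$.

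First take the channel whose output is uniform and independent of its input. We show that words $u,u'$ at Hamming distance greater than $M/8$ have well-separated conditional laws.

Let $n_x$ count the positions where exactly one of the two words equals $x$. Then $n_x\le2M/b$ and $\sum_xn_x>M/4$. Put
$$Z_{x,v}=\sum_w\big(\mathbf 1\{u_w=x\}-\mathbf 1\{u'_w=x\}\big)\mathbf 1\{Y_w=v\}.$$
This is a sum of independent terms, with mean zero and variance $\sigma^2\in[n_x/(2d),\,2t]$. Its fourth moment is at most $\sigma^2+3\sigma^4$. Hölder's inequality gives
$$\mathbb E|Z_{x,v}|\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\ge\frac{n_x}{2d\sqrt{7t}}.$$
Therefore
$$\|Q(\cdot|u)-Q(\cdot|u')\|_{\rm tv}=\frac1{2M}\sum_{x,v}\mathbb E|Z_{x,v}|\ge\frac1{16\sqrt{7t}}>4\delta. \tag{7}$$

Now let $Q'$ be within $\delta$ of $Q$, with a strategy representation of size $k$ and nonnegative value. Since $I(S;Y)=0$, we have $I(U;V|S,Y)=0$. So $Q'(\cdot|u)$ depends on $u$ only through its *signature* $(s(u))_s\in\mathcal X^k$.

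For at least half of the words $u$, the law $Q'(\cdot|u)$ is within $2\delta$ of $Q(\cdot|u)$. By (7), any two such words with the same signature are at distance at most $M/8$. With $h_2$ the binary entropy in bits, a Hamming ball of that radius contains at most
$$2^{Mh_2(1/8)}\,b^{M/8}\le b^{0.67M}$$
words. Hence $|\mathcal U|/2\le b^{k+0.67M}$.

The set $\mathcal U$ is the largest type class in $\mathcal X^M$. Since $M/b\ge200$, the number of types is at most $\big(\mathrm e(M/b+1)\big)^b\le2^{M/20}$. So $|\mathcal U|\ge b^{0.95M}$, and $k\ge0.28M-1\ge M/4$.

The same bound holds for all channels close enough to this one. Otherwise, a limit of strategy representations of size less than $M/4$ would contradict what was just proved. In particular, it holds for a generic channel. The assertion about codes follows from (F). ∎
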